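# OPTIMAL L² CONTROLS NEAR REGULAR TWO-PHASE STOKES FLOWS: REGULARITY AND THE SHARP-INTERFACE OPTIMALITY SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking problem of Kunisch and Lu for two immiscible Stokes fluids in a smooth planar domain is studied without artificial diffusion or surface tension. The initial interface is smooth, the initial velocity is in $H^2$, the controls are merely square integrable, and the cost is minimized over all weak solutions. It is shown that an optimal control which is close, in a negative norm, to a regular control is itself regular. In particular its state is unique and has a $C^{1,\gamma}$ interface. Consequently all optimal controls are regular if the horizon is short, or the viscosity contrast is small, or the uncontrolled flow is regular and control is expensive. For bounded targets, every regular optimal control satisfies an optimality system with an adjoint equation on the moving interface. This system corrects the formal one in two places. Whenever a regular optimal control exists, the optimal values of the Kunisch–Lu problems with artificial diffusion converge to the sharp-interface value.

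## 1. Introduction

This paper is concerned with necessary optimality conditions for the problem

$$\min J(\eta,u)=\tfrac12\|\eta-\tilde\eta\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

subject to

$$\begin{cases}y_t-\operatorname{div}(\eta Dy)+\nabla p=u,\qquad \operatorname{div}y=0,\\ \eta_t+y\cdot\nabla\eta=0,\\ y|_{\partial\Omega}=0,\qquad y(0)=y_0,\qquad\eta(0)=\eta_0,\end{cases}\tag{1.2}$$

which was posed by Kunisch and Lu [14]. The domain $\Omega\subset\mathbb R^2$ is bounded and smooth, $Q=(0,T)\times\Omega$, and $\tilde\eta\in L^2(Q)$. The symbol $Dy$ stands either for $\nabla y$, as in [14], or for its symmetric part.

We consider two fluids, so that $\eta=\eta^-+[\eta]\chi$, where $[\eta]=\eta^+-\eta^-$ and $\chi$ is the characteristic function of one phase $\Omega^+(t)$. The initial interface is smooth and does not meet $\partial\Omega$, and $y_0\in H^2$. Up to an additive constant, $J/\alpha$ equals

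$$I(\chi,u)=\int_Qg\chi+\tfrac12\|u\|^2_{L^2(Q)},\qquad g=\frac{[\eta]}{\alpha}\Big(\frac{\eta^++\eta^-}2-\tilde\eta\Big).\tag{1.3}$$

We regard $g\in L^2(Q)$ as an independent datum, so that the problem remains meaningful as $[\eta]\to0$.

There are two obstacles to an optimality system. First, the formal adjoint transport equation [14, (1.3)] contains $\nabla y:\nabla z$ and $\eta-\tilde\eta$. Only the values of these terms on the interface matter, and there both are discontinuous. Second, an $L^2$ force gives at best a piecewise $H^2$ velocity, which need not be Lipschitz. The theory of classical interfaces therefore applies on no open set of $L^2$ controls, however short the horizon or small the data. A minimizer is known only to be a weak solution. In [14] optimality conditions are obtained after adding diffusion to the transport equation, and convergence of the optimal values for (1.1) is left open.

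We show that optimality itself can supply the missing regularity. A control is called *regular* if, roughly, it has a quarter of a derivative in space and $\nabla y,p\in L^2(0,T;L^\infty)$ (Definition 2.2). Its state is then unique and has a $C^{1,\gamma}$ interface $\Gamma(t)$. Theorem 5.1 states that an optimal control which is close in a negative norm to some regular control is regular. It follows (Theorem 5.3) that *all* optimal controls are regular in each of these cases:

- $T$ is small, depending on the viscosities and on a bound for $\|g\|_{L^2(Q)}$, which are both arbitrary;
- $|[\eta]|$ is small, depending on $T$ and on a bound for $\|g\|_{L^2(Q)}$, which are both arbitrary;
- the zero control is regular, for instance because $y_0=0$, and either $\alpha$ is large or $\tilde\eta$ is close to the uncontrolled viscosity.

For bounded $g$, and with no smallness assumption, every regular optimal control satisfies the adjoint equations

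$$\begin{cases}-z_t-\operatorname{div}(\eta Dz)+\nabla\pi=\xi\,\nu\,\mathcal H^1|_{\Gamma(t)},\qquad\operatorname{div}z=0,\\ -\dot\xi+[\eta]\,Dy^+:Dz^-=\lambda\quad\text{on }\Gamma(t),\\ z|_{\partial\Omega}=0,\qquad z(T)=0,\qquad\xi(T)=0,\end{cases}\tag{1.4}$$

and the optimality conditions

$$u+z=0,\qquad \underline g\le\lambda\le\overline g\tag{1.5}$$

(Theorem 6.1). Here $\nu$ is the outer normal of $\Omega^+(t)$, the dot is the material derivative, and $\pm$ marks traces from the two phases. The functions $\underline g,\overline g$ are the essential lower and upper limits of $g$ in space.

This system differs from the formal one in two places. The gradients are taken from *opposite* sides of the interface, and the source is a multiplier wherever the target jumps. The multiplier is needed: Proposition 6.4 gives an optimal solution with $\eta=\tilde\eta$ and $u\ne0$. Finally, the convergence question of [14] has a positive answer whenever a regular optimal control exists (Theorem 7.1). Regularity of optimal controls for arbitrary data is not proved.

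Section 2 collects notation and tools. Section 3 compares an arbitrary weak solution with a regular one, and Section 4 shows that the regular controls form an open set in a subcritical norm. In Section 5 a minimizer is compared with its spectral truncations. Optimality bounds the next frequency block, and this bound keeps the next truncation regular. Section 6 derives (1.4)–(1.5), and Section 7 treats vanishing diffusion.

We end with some comments on earlier work. Weak solutions go back to [17]. The closest rigorous result is due to Diehl, Haubner, Ulbrich and Ulbrich [4]. They prove differentiability of the control-to-state map for two-phase Navier–Stokes flow with surface tension, for a nearly flat interface and small controls in $L^p$, with $p>4$ in the plane. Optimality systems for regularized or time-discrete diffuse models are given in [1, 10, 12]. Sharp-interface adjoints are derived formally for computation, for example in [7].

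Several ideas below are borrowed. Comparing with a strong solution adapted to a shifted interface is an idea of Fischer and Hensel [8], who use surface tension. The tangential estimates follow Bertozzi and Constantin [2] and Liao and Zimmermann [15]. Differentiating the inverse operator in time goes back to Kato and Tanabe [13]. The interface product in (1.4) is the analogue of the shape derivative for a conductivity jump [11].

## 2. Preliminaries and Notations

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $L^r(B)=L^r(0,T;B)$. The subspace of $L^2$ with mean zero is $L^2_0$. The spaces $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H^1_0$, and $\Lambda$ is the Stokes operator. For $|s|\le1$ let $H_s$ be the space with norm $|f|_s=\|\Lambda^{s/2}f\|$. Thus $H_1=V$, $H_{-1}=V^*$, and $H_s\subset H^s\subset L^{2/(1-s)}$ for $0\le s<1$.

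Let $P_n$ be the spectral projection of $\Lambda$ onto the eigenvalues not exceeding $4^n$, and put
$$U=L^2(H_{1/4}).$$
Controls are taken in $L^2(H)$, since a gradient part only increases the cost. The operator $A=A(t):V\to V^*$ is given by $\langle Ay,v\rangle=(\eta Dy,Dv)$. The flow of a field $b\in L^1(W^{1,\infty})$ is denoted by $X_b$. Velocities are extended by zero outside $\Omega$.

Throughout, $\eta^\pm\in[m,M]\subset(0,\infty)$, $y_0\in V\cap H^2$, and $\chi_0$ is the characteristic function of a nonempty set $\{\phi_0>0\}$. The function $\phi_0$ is smooth, equals $-1$ outside a compact subset of $\Omega$, and has $0$ as a regular value. Constants may depend on $\Omega,T,\phi_0,y_0,m,M$.

We use the classical regularity theory of the stationary Stokes system [9] and the following facts.

- *Meyers estimate* (cf. [16]). There is $q\in(2,8/3)$, fixed from now on, with the following property. If $m\le\eta\le M$ is measurable, $r\in\{2,q\}$, and $(y,p)\in H_0^1\times L^2_0$ solves $-\operatorname{div}(\eta Dy)+\nabla p=\operatorname{div}F$, then
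$$\|\nabla y\|_r+\|p\|_r\le C(\|F\|_r+\|\operatorname{div}y\|_r).\tag{2.1}$$
Indeed, after removing the divergence, $Dy=\mathcal P((1-\eta/M)Dy-F/M)$, where $\mathcal P$ is the orthogonal projection onto $DV$. This projection is bounded on $L^4$, so its norm on $L^q$ tends to $1$ as $q\to2$, and a Neumann series applies.

- *Pointwise inequality.* For $f\in W^{1,r}(\Omega)$, $1<r<\infty$, there is $f^*$ with $\|f^*\|_r\le C\|f\|_{W^{1,r}}$ such that, outside a null set,
$$|f(x)-f(x')|\le|x-x'|\,(f^*(x)+f^*(x')).\tag{2.2}$$

- *Lipschitz truncation* [5]. Let $\mathcal M$ be the maximal operator. For $y\in H^1_0$ and $\ell>0$ there is $b\in W^{1,\infty}$, vanishing outside $\Omega$, with $\|\nabla b\|_\infty\le C\ell$ and $b=y$ a.e. on $\{\mathcal M|\nabla y|\le2\ell\}$. It is given by McShane's extension formula and so depends measurably on parameters.

- *Logarithmic inequality* [3]. For $n\ge1$,
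$$\|f\|_\infty\le C(\sqrt n\,\|f\|_{H^1}+2^{-n}\|f\|_{W^{1,q}}).\tag{2.3}$$

- *The orthogonal projection $\Pi:H^1_0\to V$.* It satisfies $\|\nabla(f-\Pi f)\|\le C\|\operatorname{div}f\|$. For $v\in H$ we have $(\Pi f,v)=(f,\Pi^*v)$ with $\Pi^*v=-\Delta\Lambda^{-1}v$. By Stokes regularity $\Pi^*$ is bounded from $H$ to $L^2$ and from $V$ to $H^1$. In particular $\Pi$ extends to $L^2$.

A *weak solution* is a pair $\chi\in L^\infty(Q)$, $y\in L^2(V)\cap H^1(V^*)$ which has the given initial values and satisfies $y_t+Ay=u$ and $\chi_t+\operatorname{div}(\chi y)=0$. By [6, 17], $\chi$ is determined by $y$, takes only the values $0$ and $1$, belongs to $C([0,T];L^1)$, and has constant integral.

A *$\kappa$-solution* is defined in the same way, except that $\chi=\chi_0\circ X_b^{-1}$ with $b=\rho_\kappa*y$, where $\rho_\kappa$ is a standard mollifier. It exists by Schauder's theorem, since the map $y\mapsto\chi\mapsto y$ is continuous on $L^2(H)$ and has range bounded in $L^2(V)\cap H^1(V^*)$.

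**Lemma 2.1.** *Let $\eta_j^\pm\to\eta^\pm$ and $u_j\rightharpoonup u$ in $L^2(H)$. Let $(\chi_j,y_j)$ be corresponding weak solutions, or $\kappa_j$-solutions with $\kappa_j\to0$. Along a subsequence, $\chi_j\to\chi$ in $L^2(Q)$ and $y_j\rightharpoonup y$ in $L^2(V)$, where $(\chi,y)$ is a weak solution for $u$. If $u_j\to u$ strongly, then $y_j\to y$ strongly.*

*Proof:* By the energy estimate and Aubin's lemma, a subsequence of $y_j$ converges in $L^2(Q)$. A weak-star limit of $\chi_j$ then solves the transport equation. It is therefore a characteristic function, and the convergence is strong. This allows passage to the limit in the momentum equation. The last claim follows from the energy estimate for $y_j-y$, because $(\eta_j-\eta)Dy\to0$ in $L^2(Q)$. □

Hence weak solutions exist, even for arbitrary measurable initial phases and $y_0\in H$, and $I$ attains its minimum over all weak solutions.

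**Definition 2.2.** For a weak solution or $\kappa$-solution put $w=Ay=u-y_t$. When $w(t)\in H$, define $p(t)\in L^2_0$ by $-\operatorname{div}(\eta Dy)+\nabla p=w$. Let
$$\mathcal N(t)=\Big(\int_0^t\big(\|\nabla y\|_\infty+\|p\|_\infty+\|w\|_q\big)^2\Big)^{1/2},$$
with the value $\infty$ if the integrand is undefined. A control $u$ is *regular* if $u\in U$ and it has a weak solution with $\mathcal N(T)<\infty$.

## 3. Stability of Regular Solutions among Weak Solutions

**Theorem 3.1.** *Let $\bar u$ be regular, with a solution $(\bar\chi,\bar y)$ such that $\bar{\mathcal N}(T)\le L$ and $\|\bar u\|_U\le L$. There is $K=K(L)$ such that every weak solution $(\chi,y)$, for any $u\in L^2(H)$, satisfies*
$$\sup_t\|\chi-\bar\chi\|_1+\|y-\bar y\|_{L^2(L^4)}\le K\|u-\bar u\|_{L^2(V^*)}.\tag{3.1}$$
*If in addition $\|\nabla y\|_{L^2(L^\infty)}\le L$, the same bound holds for $\sup_t\|X_{\bar y}\circ X_y^{-1}-\mathrm{id}\|_{H^1}$.*

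In particular a regular control has only one weak solution.

### 3.1. An Estimate for the Transport Equation

**Lemma 3.2.** *Let $(\chi,y)$ be a weak solution, let $b\in L^2(W^{1,\infty})$ vanish outside $\Omega$, and let $|y-b|\le F\in L^1(W_0^{1,1})$. Then*
$$\|\chi(t)-\chi_0\circ X_b(t)^{-1}\|_1\le C\exp\Big(C\int_0^t\|\nabla b\|_\infty\Big)\int_0^t\|F\|_{W^{1,1}}.$$

*Proof:* Put $\chi^\kappa=(\rho_\kappa*\chi_0)\circ X_b^{-1}$. Then $|\chi-\chi^\kappa|=\chi+(1-2\chi)\chi^\kappa$, and $1-2\chi$ is transported by $y$. Hence
$$\frac d{dt}\|\chi-\chi^\kappa\|_1=\int(1-2\chi)(y-b)\cdot\nabla\chi^\kappa\le C_b\int_{\Gamma(0)}\rho_\kappa*(F\circ X_b)\le C_b\|F\|_{W^{1,1}}.$$
We used a change of variables and the trace theorem. The constant $C_b$ is bounded by a multiple of a power of the bi-Lipschitz constant of $X_b$. Integrate and let $\kappa\to0$. □

### 3.2. Proof of Theorem 3.1

Constants may depend on $L$. Put
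$$\ell(t)=1+\|\nabla\bar y\|_\infty+\|\bar p\|_\infty+\|\bar w\|_q+\|\bar u\|_q\in L^2(0,T).$$
Let $b(t)$ be the Lipschitz truncation of $y(t)$ at level $\ell(t)$. For the last assertion of the theorem we add $\|\nabla y\|_\infty$ to $\ell$, and then $b=y$.

The maps $\Psi=X_{\bar y}\circ X_b^{-1}=\mathrm{id}+W$ are uniformly bi-Lipschitz on $\Omega$ and fix $\partial\Omega$. Define
$$\hat y=\bar y\circ\Psi,\qquad v=y-\Pi\hat y,\qquad E=\nabla y-(\nabla\bar y)\circ\Psi,$$
$$a=\|\nabla W\|,\qquad e=\|\chi-\bar\chi\circ\Psi\|_1,\qquad\Theta=\|\nabla v\|+\ell a.$$

*Step 1: kinematic estimates.* Since $\nabla\hat y=((\nabla\bar y)\circ\Psi)(\mathrm{Id}+\nabla W)$, we have $\|\operatorname{div}\hat y\|\le C\ell a$. Therefore
$$\|E-\nabla v\|\le C\ell a,\qquad\|E\|+\|\nabla(y-\hat y)\|\le C\Theta.$$
From $|\nabla y|\le\ell+|E|$ we see that $b=y$ outside the set $O=\{\mathcal M|E|>\ell\}$, and $\ell^2|O|\le C\|E\|^2$. On $O$ we have $|\nabla(y-b)|\le|E|+C\ell$. Thus
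$$\|\nabla(y-b)\|\le C\Theta,\qquad\|\nabla(y-b)\|_1\le C\Theta^2.$$
The displacement solves $W_t+b\cdot\nabla W=\hat y-b$ with $W(0)=0$. We integrate this equation along $X_b$, and we apply Lemma 3.2 to $\bar\chi\circ\Psi=\chi_0\circ X_b^{-1}$. The result is
$$\|W_t\|\le C\Theta,\qquad a(t)^2+e(t)\le C\int_0^t\Theta^2.\tag{3.2}$$

*Step 2: energy estimate.* We have $v=y-\bar y-\Pi(\hat y-\bar y)$ and
$$(\hat y-\bar y)_t=\bar y_t\circ\Psi-\bar y_t+((\nabla\bar y)\circ\Psi)W_t\in L^1(L^2).$$
So $v\in L^2(V)$, $v_t\in L^2(V^*)+L^1(H)$, $v(0)=0$, and
$$\tfrac12\tfrac d{dt}\|v\|^2=(u-\bar u,v)-(\eta Dy,Dv)+(\bar w,v)-((\hat y-\bar y)_t,\Pi^*v).\tag{3.3}$$

By (2.2) and the embedding $H^1\subset L^{2q/(q-2)}$, every $\varphi\in H^1$ satisfies
$$\|\varphi-\varphi\circ\Psi^{\pm1}\|_{q'}+\|(\det\nabla\Psi-1)\,\varphi\circ\Psi\|_{q'}\le Ca\|\varphi\|_{H^1},\tag{3.4}$$
where $q'=q/(q-1)$. Since $\|\bar y_t\|_q\le\ell$, a change of variables bounds the last term of (3.3) by $C\ell a\|\nabla v\|+C\ell\Theta\|v\|$.

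Let $\bar\sigma=\bar\eta D\bar y-\bar p\,\mathrm{Id}$. Testing $-\operatorname{div}\bar\sigma=\bar w$ with $v\circ\Psi^{-1}$ gives
$$(\bar w,v)=(\bar w,v-v\circ\Psi^{-1})+\int(\bar\sigma\circ\Psi):(\nabla v\operatorname{adj}\nabla\Psi).$$
Here $|\operatorname{adj}\nabla\Psi-\mathrm{Id}|=|\nabla W|$ and $\operatorname{div}v=0$. Together with (3.4) this yields
$$\big|(\bar w,v)-(\eta\,(D\bar y)\circ\Psi,Dv)\big|\le C\ell(a+\sqrt e)\|\nabla v\|.$$
We insert these bounds into (3.3) and use $\|E-\nabla v\|\le C\ell a$ and the inequalities of Korn and Young:
$$\tfrac d{dt}\|v\|^2+c\,\Theta^2\le C|u-\bar u|_{-1}^2+C\ell^2(\|v\|^2+a^2+e).$$
By (3.2), Gronwall's inequality applies to $\|v\|^2+c\int_0^t\Theta^2$. Hence
$$\sup_ta+\|\Theta\|_{L^2(0,T)}\le C\|u-\bar u\|_{L^2(V^*)}.$$

Finally, $|y-\bar y|\le F:=|y-\hat y|+\ell|W|$ and $\|F\|_{H^1}\le C\Theta$. Lemma 3.2, with $\bar y$ in place of $b$, completes the proof of (3.1). □

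## 4. The Set of Regular Controls

Let $\Phi_N$ be the set of functions $\phi$ with $\|\phi\|_{W^{2,q}(\Omega)}\le N$ and $|\phi|+|\nabla\phi|\ge1/N$ which equal $-1$ within distance $1/N$ of $\mathbb R^2\setminus\Omega$. Such a function defines phases $\Omega^\pm=\{\pm\phi>0\}\cap\Omega$ and an interface $\Gamma$ of class $C^{1,1-2/q}$. The extension, trace and interpolation constants of $\Omega^\pm$ depend only on $N$. We write $W^{1,r}_\pm$ and $H^k_\pm$ for the Sobolev spaces on $\Omega^+\cup\Omega^-$.

A motion $\phi(t)=\phi(0)\circ X_b(t)^{-1}$ is *$N$-admissible* on a time interval if $\phi(t)\in\Phi_N$ there and $\|b\|_{L^4(L^\infty)}\le N$.

**Theorem 4.1.**

*(i) Let $\bar u$ be regular for the viscosities $\bar\eta^\pm$. There are $\rho,L,N>0$ such that, whenever $\|u-\bar u\|_U\le\rho$ and $|\eta^\pm-\bar\eta^\pm|\le\rho$, the control $u$ is regular, $\mathcal N(T)\le L$, and $\phi_0\circ X_y^{-1}$ is $N$-admissible.*

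*(ii) The zero control is regular on a sufficiently short time interval.*

*(iii) If $[\eta]=0$, every $u\in U$ is regular and $\|y\|_{L^2(W^{2,q})}\le C(1+\|u\|_U)$.*

The proof is given in subsection 4.4, after three a priori estimates.

### 4.1. A Priori Estimate for the Stationary Problem

**Lemma 4.2.** *Let $\phi\in\Phi_N$ and $r\in\{2,q\}$, and let $(y,p)\in V\times L^2_0$ solve $-\operatorname{div}(\eta Dy)+\nabla p=f\in L^r$. Then*
$$\|(\nabla y,p)\|_{W^{1,r}_\pm}\le C_N\|f\|_r.\tag{4.1}$$
*If $\phi$ is smooth, $r=q$ and $Z=\nabla^\perp\phi$, then, with $C$ independent of $N$,*
$$\|\nabla(Z\cdot\nabla y)\|_q\le C\big(\|\nabla Z\|_q\|(\nabla y,p)\|_\infty+\|Z\|_\infty\|f\|_q\big).\tag{4.2}$$

*Proof:* By approximation we may assume that $\phi$ and $f$ are smooth. The solution is then piecewise smooth, by the usual argument with tangential difference quotients.

The field $Z$ is solenoidal, tangent to $\Gamma$, and zero near $\partial\Omega$. Hence $y'=Z\cdot\nabla y\in H_0^1$, and the piecewise derivative $p'=Z\cdot\nabla p$ has mean zero. Put $\sigma=\eta Dy-p\,\mathrm{Id}$, test the equation with $Z\cdot\nabla\varphi$, and integrate by parts in each phase:
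$$(Z\cdot\nabla\sigma,\nabla\varphi)=(\sigma,\nabla\varphi\nabla Z)-(f,Z\cdot\nabla\varphi).$$
Moreover $Z\cdot\nabla(\nabla y)=\nabla y'-\nabla y\nabla Z$ and $\operatorname{div}y'=\operatorname{tr}(\nabla y\nabla Z)$. So (2.1) applies to $(y',p')$ and gives
$$\|\nabla y'\|_r+\|p'\|_r\le C\big(\|\nabla Z\|_q\|(\nabla y,p)\|_{r^*}+\|Z\|_\infty\|f\|_r\big),\qquad\tfrac1{r^*}=\tfrac1r-\tfrac1q.$$
For $r=q$ this contains (4.2).

On $S=\{|\phi|<1/(2N)\}$ we have $|Z|\ge1/(2N)$. At a point of $S\setminus\Gamma$ choose Cartesian coordinates whose first axis is parallel to $Z$. The derivatives $\partial_1\nabla y$ and $\partial_1p$ have just been estimated. Incompressibility gives $\partial_2^2y_2$, and the two momentum equations then give $\partial_2^2y_1$ and $\partial_2p$. Outside $S$ the local estimates for constant viscosity apply. Altogether
$$\|(\nabla y,p)\|_{W_\pm^{1,r}}\le C_N\big(\|f\|_r+\|(\nabla y,p)\|_{r^*}\big).$$
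The last norm is absorbed by interpolation between $W^{1,r}_\pm$ and $L^2$. □

### 4.2. A Priori Estimate for a Prescribed Moving Interface

**Lemma 4.3.** *Let $\eta$ be given by an $N$-admissible motion on a subinterval of $[0,T]$, and let $s\in\{0,1/4\}$. Let $y_t+Ay=f\in L^2(H_s)$, and suppose that $w=Ay$ has initial value $w_0\in H_{s-1}$. Then*
$$\|w\|_{L^2(H_s)}+\|w\|_{L^\infty(H_{s-1})}\le C_N\big(\|f\|_{L^2(H_s)}+|w_0|_{s-1}\big).\tag{4.3}$$
*For $s=1/4$, the functions $w$ arising on $[0,T]$ from bounded sets of data and all $N$-admissible motions form a precompact subset of $L^2(L^q)$.*

*Proof:* *Step 1: the derivative of $G(t)=A(t)^{-1}$.* Put $\beta=\|b\|_\infty$ and $\delta=|\int_t^{t'}\beta|$. For $f,f'\in H$,
$$((G(t)-G(t'))f,f')=((\eta(t')-\eta(t))DG(t)f,DG(t')f').$$
The integrand is supported within distance $\delta$ of both $\Gamma(t)$ and $\Gamma(t')$. On such a strip the trace inequality gives $\int|F|^2\le C\delta\|F\|\|F\|_{H^1_\pm}$. By (4.1),
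$$|((G(t)-G(t'))f,f')|\le C\delta\,\big(|f|_0|f|_{-1}|f'|_0|f'|_{-1}\big)^{1/2}.$$
A dyadic block $f_n=(P_n-P_{n-1})f$ satisfies $(|f_n|_0|f_n|_{-1})^{1/2}\le C2^{-n/4}|f|_{-1/4}$. By summation, the factor belonging to either $f$ or $f'$ may be replaced by its $H_{-1/4}$ norm. Thus $G$ is absolutely continuous, and its strong derivative satisfies
$$|G'(t)f|_{1/4}\le C\beta(t)\,|f|_s^{1/2}|f|_{s-1}^{1/2},\qquad s\in\{0,1/4\}.\tag{4.4}$$

*Step 2: an auxiliary problem.* Let $\mathcal X_s=L^2(H_s)\cap C(H_{s-1})$. For $f\in L^2(V)$ and $w_0\in H$, let $w=\mathcal T(f,w_0)\in L^2(V)\cap H^1(V^*)$ solve $w_t+Aw=Af$ with initial value $w_0$. Applying $G$ gives
$$(Gw)_t+w=f+G'w,\tag{4.5}$$
$$\tfrac12\tfrac d{dt}(Gw,w)+\|w\|^2=(f,w)+\tfrac12(G'w,w).$$
Here $(Gw,w)$ is comparable to $|w|_{-1}^2$, and $|(G'w,w)|\le\frac12\|w\|^2+C\beta^4|w|_{-1}^2$ by (4.4). Hence
$$\mathcal T:L^2(H_s)\times H_{s-1}\to\mathcal X_s$$
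is bounded for $s=0$. It is bounded for $s=1$ by the energy estimate, and so for $s=1/4$ by interpolation. Identity (4.5) extends by density.

*Step 3: conclusion.* By (4.4), $\|G'w\|_{L^2(H_s)}\le C\|\beta\|_{L^4}\|w\|_{\mathcal X_s}$. The equation $w=\mathcal T(f-G'w,w_0)$ can therefore be solved by contraction on successive intervals, whose number depends only on $N$. The solution satisfies (4.3). By (4.5), $y=Gw$ is the unique solution of $y_t+Ay=f$.

For compactness, split the data $(f-G'w,w_0)$ by means of $P_n$. The low modes contribute a bounded subset of $L^2(V)\cap H^1(V^*)$, and the high modes contribute $O(2^{-n/4})$ in $L^2(H)$. So the functions $w$ are precompact in $L^2(H)$. They are also bounded in $L^2(L^{8/3})$, and $q<8/3$. □

The lemma applies to our initial velocity. Indeed, integration by parts in each phase and the trace theorem give $|A(0)y_0|_{-3/4}\le C\|y_0\|_{H^2}$.

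### 4.3. A Priori Estimate for the Interface

**Lemma 4.4.** *For each $L>0$ there are $N$ and $\kappa_0>0$ with the following property. Consider a $\kappa$-solution with $\kappa<\kappa_0$ and $\|u\|_U\le L$, and let $t_*=\sup\{t\le T:\mathcal N(t)\le L\}$. Then $\phi=\phi_0\circ X_b^{-1}$ is $N$-admissible on $[0,t_*]$, and either $t_*=T$ or $\mathcal N(t_*)=L$.*

*Proof:* On $[0,t_*]$ we have $\int\|\nabla b\|_\infty\le\sqrt TL$. This bounds $|\phi|+|\nabla\phi|$ from above and below. Since
$$|b(x)|\le\|\nabla y\|_\infty\big(\operatorname{dist}(x,\mathbb R^2\setminus\Omega)+\kappa\big),$$
the set $\{\phi\ne-1\}$ keeps a fixed distance from $\partial\Omega$ if $\kappa_0$ is small. The bound in $L^4(L^\infty)$ follows from $\|y\|_\infty^2\le C\|y\|\|\nabla y\|_\infty$.

The field $Z=\nabla^\perp\phi$ solves $Z_t+b\cdot\nabla Z=Z\cdot\nabla b$, and
$$Z\cdot\nabla b=\rho_\kappa*(Z\cdot\nabla y)+\int\rho_\kappa(x-x')\nabla y(x')\big(Z(x)-Z(x')\big)\,dx'.$$
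The gradient of the integral is bounded in $L^q$ by $C\|\nabla y\|_\infty\|\nabla Z\|_q$. With (4.2) we obtain
$$\tfrac d{dt}\|\nabla Z\|_q\le C\|(\nabla y,p)\|_\infty\|\nabla Z\|_q+C\|Z\|_\infty\|w\|_q.$$
Gronwall's inequality gives the bound in $W^{2,q}$.

For fixed $\kappa$ all spatial derivatives of $b$ are bounded. If $t_*<T$, the motion thus remains admissible slightly beyond $t_*$, with a larger constant. By Lemmas 4.2 and 4.3, $\mathcal N$ is finite and continuous there. Hence $\mathcal N(t_*)=L$. □

### 4.4. Proof of Theorem 4.1

(i) Put $L=\bar{\mathcal N}(T)+\|\bar u\|_U+1$. We claim that for small $\rho$, all $\kappa$-solutions with $\kappa<\rho$ and data as in (i) satisfy $\mathcal N(T)\le L$.

Otherwise there are $u_j\to\bar u$ in $U$, $\eta_j^\pm\to\bar\eta^\pm$, $\kappa_j\to0$ and times $t_j$ with $\mathcal N_j(t_j)=L$. By Lemma 2.1 and the uniqueness in Theorem 3.1, $y_j\to\bar y$ in $L^2(V)$ and $w_j\to\bar w$ in $L^2(V^*)$. Freeze the interface after $t_j$ and apply the compactness in Lemma 4.3. This gives $\|w_j-\bar w\|_{L^2(0,t_j;L^q)}\to0$, and the equation then gives $\|p_j-\bar p\|_{L^2(0,t_j;L^2)}\to0$.

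Let $F_j$ be $\nabla y_j$ or $p_j$, with limit $\bar F$. Apply the Gagliardo–Nirenberg inequality to $(|F_j|-\|\bar F\|_\infty)_+$ in each phase and use (4.1). For some $\vartheta\in(0,1)$ and a.e. $t<t_j$,
$$\|F_j\|_\infty\le\|\bar F\|_\infty+C_N\|F_j-\bar F\|^\vartheta\|w_j\|_q^{1-\vartheta}.$$
Consequently $\limsup\mathcal N_j(t_j)\le\bar{\mathcal N}(T)<L$. This contradiction proves the claim.

Now let $\kappa\to0$. Lemma 2.1 and lower semicontinuity give a weak solution with $\mathcal N(T)\le L$. The fields $b$ converge to $y$ in $L^1(L^\infty)$ by interpolation. So the flows converge uniformly, and admissibility passes to the limit.

(ii) Take $u=0$ and $L=1$ in Lemma 4.4. If $t_*<T$, then (4.1), the embedding $H_{1-2/q}\subset L^q$ and interpolation in (4.3) give
$$1=\mathcal N(t_*)\le C\|w\|_{L^2(0,t_*;L^q)}\le Ct_*^{1/q-3/8}.$$
Thus $t_*$ is bounded below independently of $\kappa$, and we pass to the limit as before.

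(iii) Here $A$ is a multiple of $\Lambda$, so (4.3) holds. Stokes regularity gives the assertion. □

## 5. Regularity of Optimal Controls

In this section "optimal" means that $I$ is minimized over all controls in $L^2(H)$ and all their weak solutions.

**Theorem 5.1.** *Let $\bar u$ be regular for the viscosities $\bar\eta^\pm$, and let $B>0$. There is $\delta>0$ such that, if $|\eta^\pm-\bar\eta^\pm|\le\delta$ and $\|g\|_{L^2(Q)}\le B$, every optimal control $u$ with $\|u-\bar u\|_{L^2(V^*)}\le\delta$ is regular.*

**Theorem 5.2.** *Suppose that all optimal controls for the data $(\eta^\pm,g)$ are regular. If $\eta_j^\pm\to\eta^\pm$ and $g_j\rightharpoonup g$ in $L^2(Q)$, then for large $j$ all optimal controls for $(\eta_j^\pm,g_j)$ are regular.*

**Theorem 5.3.** *All optimal controls are regular in each of the following cases.*

*(a) The viscosities and $B$ are arbitrary, $\|g\|_{L^2(Q)}\le B$, and $T\le T_0(\eta^\pm,B)$.*

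*(b) $T$ and $B$ are arbitrary, $\|g\|_{L^2(Q)}\le B$, and $|[\eta]|\le\delta_0(T,B)$.*

*(c) The zero control is regular on $[0,T]$, with viscosity $\eta^{\rm free}$. In (1.1), either $\alpha$ is sufficiently large for the given $\tilde\eta$, or $\|\tilde\eta-\eta^{\rm free}\|_{L^2(Q)}$ is sufficiently small for the given $\alpha$.*

*The thresholds also depend on $\Omega,\phi_0,y_0,m,M$.*

If $y_0=0$, the zero control is regular for every $T$ and all viscosities.

### 5.1. Proof of Theorem 5.1

Let $\mathcal B\subset U$ be the closed ball of radius $\rho$ about $\bar u$ from Theorem 4.1. Estimate (3.1) holds with one constant $K$ for all reference controls in $\mathcal B$.

Let $(\chi,u)$ be optimal and put $e_n=\|u-P_nu\|_{L^2(Q)}$. Suppose that $P_nu\in\mathcal B$, and call its state $\chi_n$. Since $\|u-P_nu\|_{L^2(V^*)}\le2^{-n}e_n$, optimality gives
$$\tfrac12e_n^2\le\int_Qg(\chi_n-\chi)\le B\|\chi_n-\chi\|_{L^1(Q)}^{1/2}\le B\,(TK2^{-n}e_n)^{1/2}.$$
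With $R=(4B^2TK)^{1/3}$ it follows that
$$e_n\le R\,2^{-n/3},\qquad\|P_{n+1}u-P_nu\|_U\le2^{(n+1)/4}e_n\le2R\,2^{-n/12}.\tag{5.1}$$

Choose $n_0\ge1$ such that
$$\|P_{n_0}\bar u-\bar u\|_U+2R\sum_{n\ge n_0}2^{-n/12}\le\rho/2,$$
and put $\delta=2^{-5n_0/4}\rho/2$. Then $\|P_{n_0}(u-\bar u)\|_U\le\rho/2$, so $P_{n_0}u\in\mathcal B$. By (5.1) and induction, $P_nu\in\mathcal B$ for all $n\ge n_0$, and this sequence converges in $U$. Hence $u\in\mathcal B$, and $u$ is regular. □

### 5.2. Proof of Theorem 5.2

Suppose that, along a subsequence, $(\chi_j,u_j)$ is optimal and $u_j$ is not regular. Comparison with the zero control shows that $u_j$ is bounded in $L^2(H)$. By Lemma 2.1 we may assume that $u_j\rightharpoonup u$ and $\chi_j\to\chi$, where $(\chi,u)$ is feasible for the limit data.

Let $\bar u$ be optimal for the limit data. It is regular, so its state is unique. Its states for the viscosities $\eta_j^\pm$ therefore converge to that state, by Lemma 2.1. Hence
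$$\limsup I_j(\chi_j,u_j)\le\min I\le I(\chi,u)\le\liminf I_j(\chi_j,u_j).$$
So $u$ is optimal, and therefore regular. Moreover the norms of $u_j$ converge, so $u_j\to u$ strongly. By Theorem 5.1, $u_j$ is regular for large $j$, a contradiction. □

### 5.3. Proof of Theorem 5.3

(c) If $g=0$, or if $\tilde\eta=\eta^{\rm free}$, the only optimal control is $0$. Apply Theorem 5.2.

(a) By Theorem 4.1(ii), the zero control is regular on some interval $[0,T_1]$. Let $T_j\to0$ and $\|g_j\|_{L^2}\le B$, and extend $g_j$ by zero to $[0,T_1]$. Then $g_j\rightharpoonup0$. An optimal solution on $[0,T_j]$, continued by any weak solution with zero control, is optimal on $[0,T_1]$. By Theorem 5.2 it is regular for large $j$.

(b) By Theorem 5.2 and weak compactness, it suffices to treat $[\eta]=0$ with arbitrary $g$. Let $u$ be optimal, and let $y_n$ be the velocity for $P_nu$. The momentum equation is now linear, and
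$$\|y_n\|_{L^2(H^2)}\le C,\qquad\|y_n\|_{L^2(W^{2,q})}\le C2^{n/4},\qquad\|y-y_n\|_{L^2(V)}\le C2^{-n}e_n.$$
By (2.3), $\int_0^T\|\nabla y_n\|_\infty\le C\sqrt n$. Lemma 3.2 shows that the argument for (5.1) applies with $K=Ce^{C\sqrt n}$. The resulting series still converges, so $u\in U$. By Theorem 4.1(iii), $u$ is regular. □

## 6. The Optimality System

Fix a regular control $u$ with state $(\chi,y)$. Put $X=X_y$ and $\phi=\phi_0\circ X^{-1}$, and let $\Sigma=\bigcup_t\{t\}\times\Gamma(t)$ carry the measure $d\mathcal H^1dt$. Function spaces on $\Sigma$ are defined by pulling back with the bi-Lipschitz maps $X(t)$, and $\dot\xi=(\xi\circ X)_t\circ X^{-1}$. The unit tangent is $\tau$. We set
$$\overline g(t,x)=\lim_{r\to0}\operatorname*{ess\,sup}_{B_r(x)}g(t,\cdot),\qquad\underline g=-\overline{(-g)}.$$

**Theorem 6.1.** *Let $g\in L^\infty(Q)$, and let $u$ be a regular control which is optimal, or only locally optimal in $U$. Then there is $\lambda\in L^\infty(\Sigma)$ such that the solution $(z,\xi)$ of (1.4), given by Lemma 6.2, satisfies (1.5). In particular $u\in L^\infty(V)\cap H^1(H)$.*

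If $g$ is continuous in space, then $\lambda=g|_\Sigma$.

### 6.1. The Adjoint Equations

Let $\mathcal Y=L^1(L^2(\Gamma))\cap L^2(L^{6/5}(\Gamma))$ and $\langle\mu_\xi,\varphi\rangle=\int_\Gamma\xi\,\varphi\cdot\nu$. The first equation of (1.4) means $-z_t+Az=\mu_\xi$ in $L^2(V^*)$.

**Lemma 6.2.** *For $\lambda\in L^2(\Sigma)$, system (1.4) has a unique solution $(z_\lambda,\xi)$ with $\dot\xi\in\mathcal Y$, and*
$$\|\dot\xi\|_{\mathcal Y}+\|z_\lambda\|_{L^\infty(V)\cap H^1(H)}+\|\nabla z_\lambda^\pm\|_{L^4(L^2(\Gamma))}\le C\|\lambda\|_{L^2(\Sigma)}.$$
*If $\lambda\in L^2(H^{1/2}(\Gamma))$, then $\dot\xi\in L^1(H^{1/2}(\Gamma))$ and $z_\lambda\in L^2(H^2_\pm)$, and the traces are the usual ones. In general they are defined by continuous extension, as in the proof. Moreover*
$$Dy^+:Dz_\lambda^-=Dy^-:Dz_\lambda^+.\tag{6.1}$$

*Proof:* *Step 1: the stationary part.* Fix $t$, and let $z^1=G\mu_\xi$, with pressure $p^1$ and stress $\sigma$. If $\xi\in H^{1/2}(\Gamma)$ is extended to $H^1(\Omega)$, then $\mu_\xi=\chi\nabla\xi$ on $V$. By (4.1), the maps $\xi\mapsto(\nabla z^1)^\pm$ are bounded on $H^{1/2}(\Gamma)$.

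They are also bounded in the norm of $H^{-1/2}(\Gamma)$. Indeed, $\nu$ is the trace of a $W^{1,q}$ field and hence a multiplier on $H^{\pm1/2}(\Gamma)$. So $\|\nabla z^1\|+\|p^1\|\le C\|\xi\|_{H^{-1/2}}$. Since $\operatorname{div}\sigma=0$ in each phase, this controls $\partial_\tau z^1$ and $\sigma^\pm\nu$ in $H^{-1/2}(\Gamma)$. These determine the gradient: $\nu\cdot\partial_\nu z^1=-\tau\cdot\partial_\tau z^1$, and $\tau\cdot(\partial_\nu z^1)^\pm$ is read off from $\tau\cdot\sigma^\pm\nu$. By interpolation the trace maps extend to $L^2(\Gamma)$, with
$$\|(\nabla z^1)^\pm\|_{L^2(\Gamma)}\le C\|\xi\|_{L^2(\Gamma)}.$$

*Step 2: the time dependent part.* Let $\xi(T)=0$ and $\dot\xi\in\mathcal Y$, so that $\xi\in L^\infty(L^2(\Gamma))$. The pair $(z^1,p^1)\circ X$ solves a uniformly invertible saddle point problem on $H^1_0\times L^2_0$. Its coefficients are polynomials in $\eta_0$ and $\nabla X$. Up to orientation, its right hand side is
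$$\varphi\mapsto\int_{\Gamma(0)}(\xi\circ X)\,\varphi\cdot(\partial_\tau X)^\perp.$$
Taking differences in time, we find that $z^1\circ X$ is absolutely continuous in $H^1_0$, and
$$\|(z^1\circ X)_t\|_{H^1}\le C\big(\|\nabla y\|_\infty\|\xi\|_{L^2(\Gamma)}+\|\dot\xi\|_{L^{6/5}(\Gamma)}\big).$$
Since $z_t^1=(z^1\circ X)_t\circ X^{-1}-y\cdot\nabla z^1$, we get $\|z^1_t\|_{L^2(H)}\le C\|\dot\xi\|_{\mathcal Y}$.

The remainder $z^2=z-z^1$ solves $-z_t^2+Az^2=z^1_t$ with $z^2(T)=0$. Apply Lemma 4.3 with $s=0$ and reversed time, and then (4.1). This bounds $z^2$ in $L^\infty(V)\cap H^1(H)\cap L^2(H^2_\pm)$. The trace inequality and Step 1 now give
$$\|z\|_{L^\infty(V)\cap H^1(H)}+\|\nabla z^\pm\|_{L^4(L^2(\Gamma))}\le C\|\dot\xi\|_{\mathcal Y}.\tag{6.2}$$

*Step 3: the coupling.* By (4.3) and interpolation, $w\in L^{8/3}(H)\cap L^\infty(V^*)$. The inequality $\|F^\pm\|^3_{L^3(\Gamma)}\le C\|F\|\|F\|_{H^1_\pm}^2$ then gives $\nabla y^\pm\in L^4(L^3(\Gamma))$.

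System (1.4) reads $\dot\xi=\mathcal K\dot\xi-\lambda$, where $\mathcal K\dot\xi=[\eta]Dy^+:Dz^-$. By (6.2), on any time interval $\mathcal I$,
$$\|1_{\mathcal I}\mathcal K\dot\xi\|_{\mathcal Y}\le C\big(\|\nabla y\|_{L^{4/3}(\mathcal I;L^\infty)}+\|\nabla y^+\|_{L^4(\mathcal I;L^3(\Gamma))}\big)\|\dot\xi\|_{\mathcal Y}.$$
The factor is small on short intervals, and $\mathcal K\dot\xi(t)$ depends only on the values of $\dot\xi$ after time $t$. So the equation is uniquely solvable by contraction on finitely many intervals, starting from $T$.

The same argument works in $\mathcal Y\cap L^1(H^{1/2}(\Gamma))$. The norm of $\dot\xi$ in this space controls $z$ in $L^2(H^2_\pm)$, and $Dy^+$ is a multiplier on $H^{1/2}(\Gamma)$ with norm at most $C\|w\|_q\in L^2(0,T)$.

It suffices to prove (6.1) in this smoother case. The velocities and tangential stresses are continuous across $\Gamma$. In the frame $(\tau,\nu)$, each entry of $Dy$ is therefore either continuous, or continuous after multiplication by $\eta$. The corresponding entry of $Dz$ is of the same type. In both cases the two products agree. □

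### 6.2. Sensitivity of the Interface

Subscripts $\pm$ on functions denote positive and negative parts.

**Lemma 6.3.** *Let $k\in U$, and let $(\chi_\theta,y_\theta)$ be the state of $u+\theta k$. There are $h\in L^2(\Sigma)$ and a sequence $\theta\to0^+$ such that, for every $t$,*
$$\theta^{-1}(\chi_\theta-\chi)_\pm\,dx\rightharpoonup h_\pm\,\mathcal H^1|_{\Gamma(t)}\tag{6.3}$$
*as measures, with uniformly bounded masses. Moreover*
$$\int_\Sigma\lambda h=\int_Qz_\lambda\cdot k\qquad\text{for all }\lambda\in L^2(\Sigma).\tag{6.4}$$

*Proof:* *Step 1: the normal displacement.* For small $\theta$, Theorem 4.1 gives $N$-admissible level set functions $\phi_\theta=\phi\circ X\circ X_{y_\theta}^{-1}$. By the last part of Theorem 3.1, and by (2.2) applied to $\nabla\phi$, the quotients $\psi_\theta=(\phi_\theta-\phi)/\theta$ are bounded in $L^\infty(H^1)$. Their time derivatives
$$-y_\theta\cdot\nabla\psi_\theta-\theta^{-1}(y_\theta-y)\cdot\nabla\phi$$
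are bounded in $L^2(Q)$. Along a sequence, therefore, $\psi_\theta(t)\rightharpoonup\psi(t)$ in $H^1$ for every $t$. Put $h=\psi/|\nabla\phi|$ on $\Sigma$.

By interpolation, $\phi_\theta\to\phi$ in $C^1(\overline\Omega)$, uniformly in $t$. By Lemmas 2.1 and 4.3, $y_\theta\to y$ in $L^2(V)$ and $w_\theta\to w$ in $L^2(L^q)$. Passing to a subsequence, we may assume that $y_\theta(t)\to y(t)$ in $V$ for a.e. $t$, and that $\sup_\theta\|w_\theta(t)\|_q\in L^2(0,T)$.

Fix $t$ and put $\phi^r=(1-r)\phi+r\phi_\theta$, which lies in $\Phi_{2N}$ for small $\theta$. The coarea formula for the function $\phi/(\phi-\phi_\theta)$ gives
$$\frac1\theta\int F_\theta\,(\chi_\theta-\chi)_\pm\,dx=\int_0^1\int_{\{\phi^r=0\}}\frac{F_\theta\,(\psi_\theta)_\pm}{|\nabla\phi^r|}\,d\mathcal H^1dr.\tag{6.5}$$
The right side is bounded by $C\|F_\theta\|_{H^1}$. The curves converge to $\Gamma(t)$ in $C^1$, and the trace map from $H^1$ to $L^2(\Gamma)$ is compact. So if $F_\theta\rightharpoonup F$ in $H^1$, then (6.5) converges to $\int_\Gamma Fh_\pm$. This proves (6.3).

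*Step 2: duality.* By Lemma 6.2 and density, we may assume that $\lambda\in L^2(H^{1/2}(\Gamma))$. Extend $\xi\circ X$ by a fixed bounded operator $H^{1/2}(\Gamma(0))\to H^1_0(\Omega)$. Then $\xi\in L^\infty(H^1)$ and $\dot\xi=\xi_t+y\cdot\nabla\xi\in L^1(H^1)$.

Write $\delta\chi=\chi_\theta-\chi$ and $\delta y=y_\theta-y$. Test the difference of the transport equations with $\xi$, and the difference of the momentum equations with $z=z_\lambda$:
$$-\int_Q\delta\chi\,\dot\xi=\int_Q\chi_\theta\,\delta y\cdot\nabla\xi,$$
$$\int_Q\chi\,\delta y\cdot\nabla\xi=\theta\int_Qk\cdot z-[\eta]\int_Q\delta\chi\,Dy_\theta:Dz.$$
Together these give
$$\frac1\theta\int_Q\delta\chi\,\big(-\dot\xi+[\eta]Dy_\theta:Dz\big)=\int_Qk\cdot z+\frac1\theta\int_Q\delta\chi\,\delta y\cdot\nabla\xi.\tag{6.6}$$
By (3.1), $\|\delta\chi\|_{L^\infty(L^4)}\le C\theta^{1/4}$ and $\|\delta y\|_{L^2(L^4)}\le C\theta$. So the last term tends to zero.

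The set $\{\delta\chi=1\}$ is $\Omega_\theta^+\cap\Omega^-$, up to a null set. There $Dy_\theta:Dz$ equals $F_\theta$, the product of a $W^{1,q}$ extension of $Dy_\theta|_{\Omega_\theta^+}$ and an $H^1$ extension of $Dz|_{\Omega^-}$. We have $\|F_\theta\|_{H^1}\le C\|w_\theta\|_q\|z\|_{H^2_\pm}$, which has an integrable majorant in time. For a.e. $t$, every weak limit of $F_\theta$ has the trace $Dy^+:Dz^-$. On $\{\delta\chi=-1\}$ the same argument produces $Dy^-:Dz^+$.

By (6.5), (6.1) and dominated convergence, the left side of (6.6) tends to
$$\int_\Sigma h\,\big(-\dot\xi+[\eta]Dy^+:Dz^-\big)=\int_\Sigma h\lambda.\qquad\square$$

### 6.3. Proof of Theorem 6.1

The functions $\overline g$ and $-\underline g$ are bounded and upper semicontinuous in space, and $\underline g\le g\le\overline g$ a.e. Let $k\in U$. Optimality, (6.3) and Fatou's lemma give
$$0\le\limsup_{\theta\to0^+}\frac{I(\chi_\theta,u+\theta k)-I(\chi,u)}\theta\le\int_Qu\cdot k+\int_\Sigma(\overline g\,h_+-\underline g\,h_-).$$
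By Lemma 6.2, the set $\mathcal C=\{u+z_\lambda:\underline g\le\lambda\le\overline g\}$ is convex and weakly compact in $L^2(H)$. By (6.4), the right side above equals $\max_{f\in\mathcal C}\int_Qf\cdot k$. This maximum is thus nonnegative for all $k\in U$, and by density for all $k\in L^2(H)$. The separation theorem gives $0\in\mathcal C$. □

### 6.4. Exact Tracking with a Nonzero Control

If $\eta=\tilde\eta$, the formal adjoint equations of [14] have no source, and their trivial solution gives $u=0$. The next result shows that this conclusion can be false.

**Proposition 6.4.** *Let $y_0=0$ and $[\eta]\ne0$. For large $\alpha$ there is a time dependent target $\tilde\eta$ with values in $\{\eta^+,\eta^-\}$ for which (1.1) has a regular optimal solution with $\eta=\tilde\eta$ and $u\ne0$.*

*Proof:* Start with a smooth, time independent target with values between $\eta^-$ and $\eta^+$, which is nonconstant on some component of $\Gamma(0)$. Its weight $g_1$ in (1.3) satisfies $|g_1|\le c:=[\eta]^2/(2\alpha)$. Let $(\chi^*,u^*)$ be optimal. For large $\alpha$ it is regular, by Theorem 5.3(c).

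If $u^*=0$, then $y=0$, and Theorem 6.1 gives $z=0$ and $\xi=(T-t)g_1$. Thus $\mu_\xi$ vanishes on $V$. Testing with fields $\nabla^\perp\zeta$ gives $\partial_\tau g_1=0$, a contradiction. Hence $u^*\ne0$.

Now take $\tilde\eta=\eta^-+[\eta]\chi^*$. Its weight is $g=c(1-2\chi^*)$, and every characteristic function $\chi$ satisfies
$$\int_Qg(\chi-\chi^*)=c\|\chi-\chi^*\|_{L^1(Q)}\ge\int_Qg_1(\chi-\chi^*).$$
So $(\chi^*,u^*)$ is also optimal for the new target. □

## 7. Convergence of the Problems with Artificial Diffusion

Let $D=\nabla$. As in [14], replace the transport equation by
$$\eta^\epsilon_t-\epsilon\Delta\eta^\epsilon+y^\epsilon\cdot\nabla\eta^\epsilon=0,\qquad\eta^\epsilon|_{\partial\Omega}=m,\qquad\eta^\epsilon(0)=\eta_0^\epsilon,$$
where $\eta_0^\epsilon-m\in H^2\cap H^1_0$, $m\le\eta_0^\epsilon\le M$, and $\eta^\epsilon_0\to\eta_0$ in $L^2$. Let $j^\epsilon$ and $j^*$ be the minimal values of $J$ with and without diffusion.

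We use two facts from [14]. The regularized system is solvable for every control, and $j^\epsilon$ is attained (Theorems 3.1 and 4.4 there). If $\epsilon\to0$ and $u^\epsilon\rightharpoonup u$ in $L^2(Q)$, then a subsequence of $\eta^\epsilon$ converges in $L^2(Q)$ to the viscosity of a weak solution for $u$ (Theorem 3.2 and the proof of Lemma 4.10 there).

**Theorem 7.1.** *Suppose that (1.1) has a regular optimal control, as it does in the cases of Theorem 5.3. Then $j^\epsilon\to j^*$. Every sequence of optimal controls $u^\epsilon$ with $\epsilon\to0$ has a subsequence which converges strongly in $L^2(Q)$ to an optimal control of (1.1).*

*Proof:* Use the regular optimal control in the regularized system. Its weak solution is unique by Theorem 3.1, so the regularized viscosities converge to the optimal one. This verifies Assumption 5.9 of [14] and gives $\limsup j^\epsilon\le j^*$.

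The controls $u^\epsilon$ are therefore bounded. A subsequence of $(\eta^\epsilon,u^\epsilon)$ has a feasible limit $(\eta,u)$, and $j^*\le J(\eta,u)\le\liminf j^\epsilon$ along it. So equality holds. The norms of $u^\epsilon$ then converge, and the convergence is strong. □

The regularized adjoint velocity in [14, Theorem 4.9] equals $\alpha u^\epsilon$. For bounded targets, and in the cases of Theorem 5.3, it therefore converges along subsequences in $L^2(Q)$ to $-\alpha z$, where $z$ solves (1.4)–(1.5).

**Open Issue.** By Theorem 5.2, the data for which all optimal controls are regular form an open set, and Theorem 5.3 exhibits several parts of it. We have not determined the whole set. Some restriction on the dynamics is unavoidable: for $g=0$ the optimal state is the uncontrolled flow, so a regularity theorem for all data would contain global regularity for two-phase Stokes flow with arbitrary contrast. It remains open what replaces (1.4)–(1.5) when an optimal interface becomes singular.
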